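\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Class-blind control of envious societies of agents:\\
a sharp threshold for sustaining equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gros's shopping trouble model, identical agents who compete and compare
rewards split into social classes, which have been argued to resist control
through the utility function. We study time-dependent utilities that are the
same for all agents. Strategies follow continuous-time replicator dynamics,
perceived rewards relax with a time constant $\tau>0$, and there is no budget
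constraint. Let rewards be confined to a corridor $[r_-,r_+]$, let the envy be
$\eps<r_+$, and let the competition $\kappa$ satisfy $0<\kappa\tau\le1$. It is
shown that equality among agents with fully mixed strategies can be stabilized
if and only if
\[
\eps>\frac{2\kappa\tau}{1/r_--(1-\kappa\tau)/r_+}\,.
\]
Above the same threshold, and for at least three options, control is complete.
Every orientation-preserving smooth embedding of a ball of strategies is
implemented, to any accuracy, by one policy that reads only two aggregates and
works for every population size. Rewards stay in the corridor, apart from an
opening and a closing subsidy. Policy can therefore dissolve class differences.
With the corridor dropped, any positive envy also allows it to steer named
agents with distinct, fully mixed strategies arbitrarily close to their places
in any class structure that leaves one option unused.
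\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Can a government undo a class structure that nobody designed, using only rules
that apply to everybody alike? Gros \cite{gros20} found such structures in the
shopping trouble model, in which interchangeable agents compete for options and
compare their rewards with the average. When envy is strong, his simulations
end with an upper class of specialists and a lower class sharing one mixed
strategy; see also \cite{gros21,gros22}. His formulas for the two class rewards
contain the utility function only through the class sizes. He concluded that
stratified societies resist political control by their very nature.

That argument concerns stationary states. A policy may also vary in time, and
the question is then one of controllability. The difficulty is that $N$
utilities have to move an arbitrary number of agents who all obey the same
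equation. The direct effect of a change of utilities is the same for everybody,
while competition keeps amplifying the differences between agents. We show that
envy decides the outcome. For a given range of admissible rewards there is an
explicit level of envy below which no common policy can stabilize equality.
Above this level, given three or more options, a common policy can rearrange
the society almost at will. The precise assumptions are listed in
Sect.~\ref{s:model}.

Prices and subsidies that steer the aggregate behavior of a population are a
classical subject \cite{sandholm,morimoto}. Individual learners have been
steered by payments that may differ between players \cite{zhang,canyakmaz}, and
sufficient conditions for the controllability of several learners, each with
its own payoff map, are given in \cite{du}. Here the agents are identical, they
receive identical offers, and the object of control is the differences between
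them. For replicator dynamics without envy, volume arguments and the
instability of mixed equilibria are well known \cite{hofbauer,kleinberg}. Our
impossibility result is of this type, but it allows for envy and for arbitrary
common forcing.

The closest mathematical work is on ensemble control, where many copies of a
system are driven by one input \cite{agrachev,cuchiero,cheng}. The basic
controllability theorems there concern vector fields that can be used with both
signs. Competition acts only forward in time, and our main task is to find out
when its effect can be reversed. We borrow averaging from vibrational control
\cite{meerkov}, an order argument from the theory of competitive systems
\cite{hirsch}, the enlargement of control semigroups by conjugation
\cite{jurdjevic}, and the generation of polynomial vector fields by Lie
brackets, as in \cite{cuchiero}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
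\section{Model}\label{s:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%

There are $M\ge2$ agents and $N\ge2$ options, and we put $d=N-1$. Agent
$\alpha$ has a strategy $p^\alpha$, a probability vector over the options, and
a reward $R^\alpha>0$. The mean reward is $\bar R$. The payoffs are those of
\cite{gros20},
\begin{equation}\label{payoff}
E_i^\alpha=v_i-\kappa\sum_{\beta\ne\alpha}p_i^\beta
+\eps\,p_i^\alpha\log\frac{R^\alpha}{\bar R}\,,
\end{equation}
with utilities $v_i$, competition $\kappa>0$ and envy $\eps\ge0$.

In \cite{gros20} the reward is defined by $R^\alpha=p^\alpha\cdot E^\alpha$.
This equation is implicit and can have several solutions. To obtain a
well-defined evolution, we let the reward an agent perceives relax towards its
mean payoff:
\begin{equation}\label{dyn}
\dot p_i^\alpha=p_i^\alpha\,(E_i^\alpha-p^\alpha\cdot E^\alpha),
\qquad
\tau\dot R^\alpha=p^\alpha\cdot E^\alpha-R^\alpha .
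\end{equation}
The time constant $\tau>0$ is our addition, and may be arbitrarily small. The
first equation is the continuous-time form of the iteration used in
\cite{gros20}. The stationary states are the same as there, for every $\tau$.

\paragraph{Policies.}
Let $n=\sum_\beta p^\beta$ be the vector of occupation numbers. Then
\[
E^\alpha=w+c^\alpha p^\alpha,\qquad w=v-\kappa n,\qquad
c^\alpha=\kappa+\eps\log(R^\alpha/\bar R).
\]
A \emph{policy} is a choice of $v$, or equivalently of $w$, as a function of
time and of the state of the society. It is piecewise continuous in time and
locally Lipschitz in the state. Every policy is class-blind, since all agents
face the same $v$. A policy is \emph{aggregate} if
\[
v=\kappa n+w(t,\bar R),
\]
with a function $w$ that does not depend on $M$. It then uses no individual
data.

\paragraph{Coordinates.}
Agents start with fully mixed strategies, which remain fully mixed at finite
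times. The state of an agent is encoded by $z\in\RR^N$, where
\[
z_i=\log p_i+\tau R,\qquad\text{so that}\qquad
\tau R=\log\sum_i e^{z_i},\quad p_i=e^{z_i-\tau R}.
\]
With $\one$ denoting a vector of ones, \eqref{dyn} becomes
\begin{equation}\label{z}
\dot z=w+c\,p-R\,\one .
\end{equation}
The strategy alone is described by the log-odds $y\in\RR^d$, with
$y_j=\log(p_j/p_N)=z_j-z_N$.

Differences between agents will be measured in these coordinates. A large
subsidy for one option makes all probability vectors look alike. It need not
remove the differences in log-odds, which govern what agents do when the
subsidy ends.

\paragraph{The reward corridor.}
We ask what a policy can achieve while rewards stay in a corridor
$[r_-,r_+]$. Here $0<r_-\le r_+$, and $r_+=\infty$ is allowed. We assume
throughout that
\begin{equation}\label{ceiling}
\eps<r_+ ,
\end{equation}
and define
\begin{equation}\label{threshold}
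\eps_c=\frac{2\kappa\tau}{1/r_--(1-\kappa\tau)/r_+}\,,
\qquad
\kappa_c=\frac{\eps\,(1/r_--1/r_+)}{\tau\,(2-\eps/r_+)}\,.
\end{equation}
The conditions $\eps>\eps_c$ and $\kappa<\kappa_c$ are equivalent. The
impossibility results also assume $\kappa\tau\le1$, which says that rewards are
perceived at least as fast as competition acts.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider first a society without envy. Let $\Delta=z'-z$ be the difference
between two agents, and $\Delta^\perp$ its part orthogonal to $\one$, which
depends only on the two strategies. For $\eps=0$, \eqref{z} gives
\[
\frac{d}{dt}|\Delta^\perp|^2=2\kappa\,(z'-z)\cdot(p'-p)\ge0,
\]
because $p$ is the gradient of the convex function $\tau R(z)$. No policy can
bring any two strategies closer together.

\subsection{Irreversibility for weak envy}

A version of this obstruction survives up to $\eps_c$. Society acts on an agent
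only through $w(t)$ and $\bar R(t)$, so we may fix these two functions and
follow a whole family of agents at once.

\begin{theorem}\label{t:volume}
Assume \eqref{ceiling}, $\kappa\tau\le1$ and $\eps\le\eps_c$. Let $w(t)$ be
piecewise continuous and $\bar R(t)>0$ continuous. Consider solutions of
\eqref{z} that start with a common reward and with log-odds filling an open
set. Suppose that up to time $t$ each of them satisfies $r_-\le R\le r_+$ and
$c\ge\kappa_c$. Then the map $\Phi_t:y(0)\mapsto y(t)$ is injective, and along
each solution
\begin{equation}\label{volume}
\det D\Phi_t\ \ge\ \sqrt{1-\eps/r_+}\;
\exp\int_0^t(c-\kappa_c)\,(1-|p|^2)\,ds .
\end{equation}
\end{theorem}

The volume occupied by the strategies can thus shrink at most by a fixed
factor, however long the policy runs. For $\eps>0$ the condition
$c\ge\kappa_c$ is a relative poverty line,
$R\ge\bar R\,e^{-(\kappa-\kappa_c)/\eps}$. It holds automatically in an
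egalitarian society.

\subsection{The threshold for equality}

Let $D(t)=\max_{\alpha,\beta}|z^\alpha(t)-z^\beta(t)|$. A solution is
\emph{egalitarian} if $D\equiv0$. A policy \emph{sustains equality} if it has
an egalitarian solution whose reward lies in the corridor for all $t\ge0$, and
if all solutions starting sufficiently close to it satisfy
$D(t)\le\vartheta(t)D(0)$, for some function $\vartheta(t)\to0$.

\begin{theorem}\label{t:equality}
Assume \eqref{ceiling} and $\kappa\tau\le1$. For all $M,N\ge2$, a policy that
sustains equality exists if and only if $\eps>\eps_c$.

For $\eps>\eps_c$ the condition $\kappa\tau\le1$ is not needed. The policy can
then be chosen aggregate and periodic, with a neighborhood of attraction and an
exponential rate that do not depend on $M$. Each period may contain any
prescribed smooth, fully mixed, egalitarian episode with reward in the
corridor.
\end{theorem}

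Policies that observe every individual therefore have the same threshold as
policies that observe only $n$ and $\bar R$. For $r_-=r_+$ one has
$\eps_c=2r_+>\eps$, so equality cannot be sustained at a constant reward above
$\eps$. Small variations can be enough, however. Take $\kappa=0.3$ and
$\eps=0.8$, for which \cite{gros20} reports class separation, and $\tau=0.05$.
The corridor $[1,1.03]$ then has $\eps_c\approx0.69$.

\subsection{Complete control}

At the same threshold much more becomes possible than equalization.

\begin{theorem}\label{t:control}
Let $N\ge3$ and $\eps_c<\eps<r_+$. Let $B\subset\RR^d$ be a closed ball,
$\phi:B\to\RR^d$ an orientation-preserving smooth embedding,
$\mathcal R\subset(0,\infty)$ a compact set, and $\delta>0$. There are a time
$T$ and an aggregate policy such that, for every $M$ and every initial state
with all $y^\alpha(0)\in B$ and all $R^\alpha(0)\in\mathcal R$,
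\[
|y^\alpha(T)-\phi(y^\alpha(0))|<\delta\qquad\text{for all }\alpha .
\]
The policy consists of an opening, a campaign and a closing.
\begin{itemize}
\item The opening and the closing each shift all log-odds by a common vector,
up to an error $\delta$. Rewards may exceed $r_+$ during these phases, but
$R^\alpha\ge\min(r_-,R^\alpha(0))$.
\item During the campaign all rewards lie in the corridor and differ from each
other by less than $\delta$. Moreover, $|w|$ is then bounded by a constant
depending only on $N,\kappa,\eps,\tau$ and $r_\pm$.
\end{itemize}
\end{theorem}

The whole rearrangement takes place in the campaign, while rewards are almost
equal. Its duration does not depend on the number of agents.

\subsection{Leveling vs.\ appointment}

\begin{corollary}\label{c:classes}
Let $N\ge3$.
\begin{enumerate}
\item[(a)] Let $\eps_c<\eps<r_+$, and let $B$ and $\mathcal R$ be as above.
There is one aggregate policy under which every society starting in $B$ and
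$\mathcal R$, of any size, has $D(t)\to0$ exponentially. After the opening,
all rewards remain in the corridor forever.
\item[(b)] Let $\eps>0$ be arbitrary, and require only that rewards stay
positive. Let the initial strategies be fully mixed and pairwise distinct.
Prescribe for each agent a target strategy and a positive target reward, such
that some option is used by no target strategy. Then a policy of finite
duration brings all agents arbitrarily close to their targets.
\end{enumerate}
\end{corollary}

The class-separated states of \cite{gros20} leave the options of lowest utility
unused, so they are admissible targets in (b), with the agents permuted in any
way. If the target is asymptotically stable for the original utility function,
the society converges to it after the policy is withdrawn. A government that
knows the initial strategies can in this case choose who belongs to the upper
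class, without ever making different offers to different agents.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Methods}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For fixed $w$ and $\bar R$, the Jacobian $A$ of the right-hand side of
\eqref{z} is given by
\begin{equation}\label{A}
\tau A=c\tau H+(\lambda p-\one)p^{\top},\qquad
H=\operatorname{diag}(p)-pp^{\top},\qquad \lambda=\eps/R .
\end{equation}
Under every policy, the difference between two agents satisfies
\begin{equation}\label{diff}
\dot\Delta=\hat A\Delta ,
\end{equation}
where $\hat A$ is the mean of $A$ over the segment joining their states.

\subsection{The volume inequality}

\begin{proof}[Proof of Theorem~\ref{t:volume}]
Put $\mu=\eps/r_+<1$. The hypotheses give
\begin{equation}\label{hyp}
0\le\lambda-\mu\le\kappa_c\tau\,(2-\mu),\qquad
\kappa_c\le c,\qquad \kappa_c\tau\le1 .
\end{equation}
Hence $\lambda\le1+\kappa_c\tau-(1-\mu)(1-\kappa_c\tau)\le1+c\tau$, and
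\begin{equation}\label{sign}
\tau A_{ij}=-p_j\,[\,1-(\lambda-c\tau)p_i\,]\le0\qquad(i\ne j).
\end{equation}

Let $\xi_j=\partial z/\partial y_j(0)$, and define $\omega\in\RR^N$ by
$\omega\cdot\xi=\det(\xi_1,\dots,\xi_d,\xi)$ for all $\xi$. Then
$J=\omega\cdot\one$ equals $\det D\Phi_t$. The initial rewards are equal, so
the $\xi_j(0)$ are orthogonal to $p(0)$, and $\omega(0)=p(0)$. Liouville's
formula gives $\dot\omega=(\tr A)\,\omega-A^{\top}\omega$. By \eqref{sign} all
components of $\omega$ stay positive. Thus $q=\omega/J$ is a probability
vector, and \eqref{A} yields
\[
\tau\dot J/J=c\tau\tr H+\lambda\,p\cdot(p-q),\qquad
\tau\dot q=-c\tau Hq+(1-\lambda\,p\cdot q)(p-q).
\]

Put $\sigma=1-\mu|q|^2\in[1-\mu,1]$ and $G=I+(\mu/\sigma)\,qq^{\top}$, so that
$Gq=q/\sigma$. Write $(\cdot,\cdot)_G$ for the scalar product defined by $G$.
The last two equations combine to
\begin{equation}\label{rate}
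\tau\frac{d}{dt}\log(J\sqrt\sigma)
=c\tau\tr(GH)+\mu\,|p-q|_G^2+(\lambda-\mu)\,(p-q,p)_G .
\end{equation}
Only the last term can be negative. It is controlled by the identity
\begin{equation}\label{identity}
\tr(GH)+(2-\mu)(p-q,p)_G
=(1-\mu)|p-q|_G^2+\frac1\sigma\sum_i q_i(1-q_i)(1-\mu p_i).
\end{equation}
To check it, insert
\[
\tr(GH)=1+\frac\mu\sigma\sum_i p_iq_i^2-|p|_G^2,\qquad
(p,q)_G=\frac{p\cdot q}{\sigma},\qquad |q|_G^2=\frac{|q|^2}{\sigma}.
\]
The right-hand side of \eqref{identity} is nonnegative. By \eqref{hyp}, the
last term of \eqref{rate} is therefore at least $-\kappa_c\tau\tr(GH)$. Since
$\tr(GH)\ge\tr H=1-|p|^2$, we obtain
\[
\frac{d}{dt}\log(J\sqrt\sigma)\ge(c-\kappa_c)(1-|p|^2).
\]
Integration gives \eqref{volume}. So far the hypotheses have been used only
along the one solution considered.

Suppose now that two different solutions have the same log-odds at time $t$.
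Then $\Delta(t)$ is a nonzero multiple of $\one$, say a positive one. As long
as all components of $\Delta$ are positive, $R$ is monotone on the segment
between the two states. Hence \eqref{hyp} holds on this segment, and $\hat A$
has the signs \eqref{sign}. By \eqref{diff}, the components of $\Delta$ then
stay positive when time runs backward. The two initial rewards would differ,
which is a contradiction.
\end{proof}

\subsection{Policy cycles}

For all constructions below we assume $\eps_c<\eps<r_+$. We can then fix
$\lambda_0<1$ and $\lambda_1$ with
\begin{equation}\label{lambdas}
\eps/r_+<\lambda_0<\lambda_1<\eps/r_-,\qquad
\lambda_1-\lambda_0>\kappa\tau\,(2-\lambda_0).
\end{equation}
The campaign keeps almost all probability on option $N$. It modulates the small
weight of one other option, together with the general level of rewards.

A \emph{cycle} is a pair of smooth $1$-periodic functions $h(t)>0$ and
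$\lambda(t)\in[\lambda_0,\lambda_1]$ with $\langle h\rangle=1$,
$\langle\lambda\rangle<1$ and $\lambda(0)=\lambda_0$. Brackets denote the mean
over a period. Let $m_*$ be the unique periodic solution of
\begin{equation}\label{mstar}
\tau\dot m_*=-(1-\lambda)m_*+(\lambda-1-\kappa\tau)h ,
\end{equation}
and call $a=(1+\langle m_*\rangle)/(\kappa\tau)$ the \emph{gain} of the cycle.

The constant cycle has gain $-1/(1-\lambda_0)<-1$. Now let $h$ concentrate in a
narrow pulse at $t=1/2$, with $\lambda=\lambda_1$ on the pulse and
$\lambda=\lambda_0$ outside a shrinking neighborhood of it. The function $m_*$
stays bounded, because $\langle h\rangle=1$ and
$\langle\lambda\rangle\to\lambda_0<1$. Taking the mean of \eqref{mstar} gives
$(1-\lambda_0)\langle m_*\rangle\to\lambda_1-1-\kappa\tau$. By
\eqref{lambdas},
\begin{equation}\label{gain}
a\ \to\ \frac{\lambda_1-\lambda_0-\kappa\tau}{\kappa\tau\,(1-\lambda_0)}>1 .
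\end{equation}
Cycles form a convex set. A fixed compact segment of cycles therefore realizes
every gain in an interval $[-1,a_+]$ with $a_+>1$.

Define on $\RR^d$ the vector fields
\begin{equation}\label{X}
X_j^a(x)=(e^{x_j}-1)\,(e_j-a\one),\qquad 1\le j\le d,\quad -1\le a\le a_+ ,
\end{equation}
where $e_j$ is a unit vector. Let $\mathcal S_0$ be the set of finite
compositions of their forward flows. Let $\mathcal S$ be the set obtained when
translations are allowed as well. The elements of $\mathcal S$ are
orientation-preserving analytic embeddings of open subsets of $\RR^d$.

For small $\eta>0$, let $z_\eta$ be the state with log-odds $(2\log\eta)\one$
and reward $R_*=\eps/\lambda_0$. We write vectors in $\RR^N$ as $(x,m)$, with
$x\in\RR^d$ and $m\in\RR$.

\begin{lemma}\label{l:average}
Let $F\in\mathcal S$ be defined on a compact set $K$. For small $\eta$ there is
an aggregate policy of finite duration with the following properties, where the
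estimates as $\eta\to0$ are uniform in $M$.
\begin{enumerate}
\item[(i)] If every agent starts at some $z_\eta+(x,m)$ with $x\in K$ and
$|m|\le\eta$, then it ends at $z_\eta+(F(x)+o(1),\,o(\eta))$. In between, the
rewards lie in the corridor and differ by $O(\eta)$, and $|w|$ is bounded as in
Theorem~\ref{t:control}.
\item[(ii)] If $F\in\mathcal S_0$, the policy has an egalitarian solution that
starts and ends at $z_\eta$. Along it, the equation $\dot\xi=A\xi$ carries
$(x,m)$ to $(DF(0)x+o(1),\,o(\eta))$, uniformly for bounded $x$ and
$|m|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a reference path $z^0(t)$, with strategy $p^0$, log-odds $y^0$ and reward
$R_0$, use the aggregate policy
\begin{equation}\label{track}
w=\dot z^0+R_0\one-\big[\kappa+\eps\log(R_0/\bar R)\big]\,p^0 .
\end{equation}
With $\rho=R-R_0$, the deviation $\xi=z-z^0=(x,m)$ of an agent then obeys
\begin{equation}\label{dev}
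\dot\xi=c\,(p-p^0)+\eps\log(R/R_0)\,p^0-\rho\,\one .
\end{equation}
Elements of $\mathcal S$ have open domains, so the conclusions can be
concatenated. It suffices to treat one generator.

For the time-$s$ flow of $X_j^a$, take a cycle of gain $a$. Keep
$y_l^0=2\log\eta$ for $l\ne j$, and let the reference path run through four
stages:
\begin{enumerate}
\item raise $y_j^0$ at unit speed to $\log(\eta h(0))$;
\item follow $y_j^0=\log(\eta h)$, $R_0=\eps/\lambda$ for
$\lfloor s/(\kappa\eta)\rfloor$ periods;
\item lower $y_j^0$ at unit speed to $2\log\eta$;
\item wait for a time $\log(1/\eta)$.
\end{enumerate}
Outside stage 2 we put $R_0=R_*$, $\lambda=\lambda_0$ and
$h=e^{y_j^0}/\eta$, which is bounded.

Put $f=e^{x_j}-1$ and $\hat m=\max_\alpha|m^\alpha|$. Consider the motion until
$\hat m$ reaches $\eta^{3/4}$, or some $x^\alpha$ leaves a fixed compact
neighborhood of the trajectories of $X_j^a$ that start in $K$ and run for time
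$s$. We expand $e^{\tau\rho}=\sum_ip_i^0e^{\xi_i}$ and
$p_i=p_i^0e^{\xi_i-\tau\rho}$, and insert the result in \eqref{dev}. Up to
errors $O(\eta^2+\hat m^2)$,
\begin{equation}\label{expansion}
\begin{aligned}
\tau\rho&=m+\eta hf, &\qquad p-p^0&=\eta hf\,(e_j-e_N),\\
\dot x&=\kappa\eta hf\,e_j-\rho\,\one, &
\tau\dot m&=-(1-\lambda)m+\eta f\,(\lambda-1-\kappa\tau)h .
\end{aligned}
\end{equation}
Solutions of the homogeneous equation for $m$ decay exponentially, uniformly in
$\eta$. Hence $\hat m=O(\eta)$, the errors are $O(\eta^2)$, and
$\dot x=O(\eta)$. Stages 1, 3 and 4 therefore move $x$ by $o(1)$. In stage 4
the forcing of $m$ is $O(\eta^2)$, so it ends with $m=o(\eta)$.

In stage 2, with time counted from its beginning, $m-\eta fm_*$ solves the
homogeneous equation up to a forcing $O(\eta^2)$. It is therefore
$O(\eta^2+\eta e^{-\beta t})$ for some $\beta>0$, and
\[
\dot x=\eta f\,Y(t)+O(\eta^2+\eta e^{-\beta t}),\qquad
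Y=\kappa h\,e_j-\frac{m_*+h}{\tau}\,\one,\qquad
\langle Y\rangle=\kappa\,(e_j-a\one).
\]
The variable $\tilde x=x-\eta f\int_0^t(Y-\langle Y\rangle)$ is within
$O(\eta)$ of $x$. It solves $\dot{\tilde x}=\kappa\eta X_j^a(\tilde x)$ with
errors of the same order, whose integral over the stage is $O(\eta)$. By
Gronwall's inequality, $x$ follows the flow of $X_j^a$ up to $o(1)$. In
particular, neither stopping condition occurs.

The reward $R_0$ stays in a compact subset of $(r_-,r_+)$, and $\rho=O(\eta)$.
The velocity $\dot z^0$ is bounded uniformly over the segment of cycles, which
bounds \eqref{track}. This proves (i) for flows.

For a translation by $b$, move $z^0$ at unit speed from $z_\eta$ to
$z_\eta+(b,0)$, and wait as in stage 4. Then \eqref{expansion} holds with $h=0$
and $\lambda=\lambda_0$, and (i) follows in the same way.

For (ii), the reference path is closed and is itself an egalitarian solution.
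The equation $\dot\xi=A\xi$ along it is the linearization of \eqref{dev}. It
has the expansion \eqref{expansion} with $f=x_j$, and the same estimates apply.
\end{proof}

\subsection{Linear maps and the stability of equality}

Let $GL^+$ be the group of real $d\times d$ matrices with positive determinant.

\begin{lemma}\label{l:linear}
Every matrix in $GL^+$ equals $DF(0)$ for some $F\in\mathcal S_0$.
\end{lemma}

\begin{proof}
The matrices $DF(0)$ form a semigroup $\mathcal L$, generated by
\[
L_j^a(t)=I+s\,(e_j-a\one)e_j^{\top},\qquad
s=\int_0^te^{(1-a)t'}dt',\quad t\ge0 .
\]
The choice $a=0$ gives all diagonal matrices with entries at least $1$. The
semigroup $\mathcal L'$ of positive multiples of elements of $\mathcal L$
therefore contains all positive diagonal matrices.

Take $L_j^{\pm1}(1)$, rescale its $j$th column so that the diagonal entry is
$1$, and conjugate by positive diagonal matrices. This shows that
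$I\mp be_j^{\top}\in\mathcal L'$ whenever $b_j=0$ and the other entries of $b$
are positive. Products of two such matrices give $I+be_j^{\top}$ for every $b$
with $b_j=0$. These generate all matrices of determinant one, so
$\mathcal L'=GL^+$.

Since $\mathcal L$ contains $\theta I$ for all $\theta\ge1$, it remains to find
in $\mathcal L$ one positive multiple of $I$ with a factor below $1$. In a
basis independent of $t$, the matrix $L(t)=L_1^{a_+}(t)$ is diagonal with
entries $e^{-(a_+-1)t},1,\dots,1$. Let $\Pi$ permute this basis cyclically, up
to a sign chosen so that $\det\Pi=1$. Fix $\theta>0$ with
$\theta\Pi\in\mathcal L$. Then
\[
\big(\theta\,\Pi\,L(t)\big)^{2d}=\theta^{2d}e^{-2(a_+-1)t}\,I\in\mathcal L,
\]
and the factor is below $1$ for large $t$.
\end{proof}

We fix from now on a map $\Theta\in\mathcal S_0$ with $D\Theta(0)=I/2$.

\begin{proof}[Proof of Theorem~\ref{t:equality}]
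Let $\eps>\eps_c$, and apply Lemma~\ref{l:average}(ii) to $\Theta$. For small
$\eta$ we obtain a closed path in the corridor along which the solution
operator of $\dot\xi=A\xi$ is a contraction in the norm
$\max(|x|,|m|/\eta)$. To include a prescribed episode, join its ends to
$z_\eta$ within the corridor, and follow this second loop by enough repetitions
of the first. The product is again a contraction.

Repeat the resulting path periodically, and use the policy \eqref{track}. By
\eqref{dev},
\[
\dot\xi^\alpha=A(t)\,\xi^\alpha+O\big(\max_\beta|\xi^\beta|^2\big),
\]
with constants independent of $M$. Variation of constants shows that small
deviations decay exponentially, uniformly in $M$. Then $\hat A-A$ in
\eqref{diff} decays exponentially as well. It follows that
$D(t)\le Ce^{-\beta t}D(0)$ for some $C,\beta>0$.

Conversely, let $\eps\le\eps_c$, and suppose that a policy sustains equality.
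Let $\Xi(t)$ be the fundamental matrix of $\dot\xi=A\xi$ along its egalitarian
solution. Displace one agent initially by $s\xi$, and let $s\to0$ in
\eqref{diff}. This gives $|\Xi(t)\xi|\le\vartheta(t)|\xi|$, so $\Xi(t)\to0$.
But $c=\kappa\ge\kappa_c$ along the egalitarian solution, so \eqref{volume}
holds there. Thus $J(t)\ge\sqrt{1-\eps/r_+}>0$ for all $t$, whereas
$\Xi(t)\to0$ forces $J(t)\to0$.
\end{proof}

\subsection{Collapsing a large set of strategies}

Lemma~\ref{l:linear} is local. We now bring an arbitrary compact set into its
range. The coordinates
\[
u=U(x),\qquad u_l=1-e^{-x_l}\in(-\infty,1),
\]
are convenient, since the flow of $X_l^0$ multiplies $u_l$ by $e^t$ and leaves
the other coordinates fixed.

\begin{lemma}\label{l:collapse}
On every compact set $K\subset\RR^d$, the zero map is a uniform limit of
elements of $\mathcal S$.
\end{lemma}

\begin{proof}
Call a map attainable on $K$ if it is such a limit. If $\psi_1$ is attainable
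on $K$ and $\psi_2$ on $\psi_1(K)$, then $\psi_2\psi_1$ is attainable on $K$.
Indeed, an approximant of $\psi_2$ can be fixed first, and it is uniformly
continuous near $\psi_1(K)$.

Under the flow of $X_j^{a_+}$ one has $\dot x_j=-(a_+-1)(e^{x_j}-1)$, so
$x_j\to0$. The limit is the attainable linear map $P_j$ given by
\[
x_j\mapsto0,\qquad x_l\mapsto x_l-\gamma x_j\quad(l\ne j),\qquad
\gamma=\frac{a_+}{a_+-1}.
\]
The map $P_1$ removes the first coordinate. Suppose inductively that
$x_1=\dots=x_{j-1}=0$ on $K$. We will copy $\gamma x_j$ into these coordinates,
after which $P_j$ sets the first $j$ coordinates to zero.

Translate along $e_j$, so that $u_j$ lies in a compact interval
$\mathcal I\subset(-\infty,0)$. Let $g$ be a step function on $[0,1]$, and
follow $X_j^{a(t)}$ with $a(t)=-\delta g(t)$ and $\delta$ small. Up to
$O(\delta)$, this multiplies $u_j$ by $e$ and fixes the other coordinates. For
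$l<j$ it gives, more precisely,
\[
x_l=\delta\,\hat g(u_j)+O(\delta^2),\qquad
\hat g(u)=\int_0^1g(t)\,\frac{ue^t}{1-ue^t}\,dt ,
\]
where $u_j$ is the value before this step.

The functions $\hat g$ are dense in $C(\mathcal I)$. To see this, let a signed
measure $\nu$ annihilate them all. Then $\int u\theta/(1-u\theta)\,d\nu(u)$
vanishes for $\theta\in[1,e]$, and by analyticity near $\theta=0$. All moments
of $u\,d\nu$ vanish, so $\nu=0$.

Choose $\hat g(u)$ close to the negative function $1-(1-eu)^\gamma$. Follow
each $X_l^0$, $l<j$, for a time $\log(1/\delta)$. As $\delta\to0$, the new
value of $u_l$ tends to $\hat g(u_j)$. Hence $x_l$ is as close as we wish to
$-\gamma\log(1-eu_j)$, which is $\gamma$ times the new value of $x_j$. The
copying map is thus attainable, and the induction is complete.
\end{proof}

\subsection{Nonlinear maps}

In this subsection $d\ge2$. We first work near the origin, expressing the
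elements of $\mathcal S$ in the coordinates $u$. Since $DU(0)=I$,
Lemma~\ref{l:linear} is unchanged. The dilations $u\mapsto\theta u$ with
$\theta\ge1$ belong to $\mathcal S_0$, and are defined wherever all
$\theta u_l<1$.

Call a continuous map $\psi$ \emph{microscopic} on a compact set
$K\subset\RR^d$ if there are $F_\delta\in\mathcal S$ with
\[
\delta^{-1}F_\delta(\delta u)\to\psi(u)\qquad
\text{uniformly on $K$, as }\delta\to0 .
\]
Uniform limits of microscopic maps are microscopic. So is $\psi_2\psi_1$, if
$\psi_1$ is microscopic on $K$ and $\psi_2$ on a compact neighborhood of
$\psi_1(K)$. Translations are microscopic, as one sees by translating $x$ by
$\delta b$. All matrices in $GL^+$ are microscopic by Lemma~\ref{l:linear}.

\begin{lemma}\label{l:micro}
The flow of every polynomial vector field is microscopic on every compact set
on which it is defined.
\end{lemma}

\begin{proof}
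Let $\mathcal C$ be the set of polynomial fields whose forward flows have this
property. It contains all affine fields, is closed in each bounded degree, and
is invariant under $Z\mapsto L^*Z=L^{-1}Z(L\,\cdot)$ for $L\in GL^+$. By the
Trotter product formula, $\mathcal C$ is a convex cone. By the commutator
formula, $\mathfrak g=\mathcal C\cap(-\mathcal C)$ is a Lie algebra.

Let $W$ be the cone of homogeneous quadratic fields in $\mathcal C$. We claim
that $W$ is a linear space. A rotation-invariant field is odd: for $d=2$
because $-I$ is a rotation, and for $d\ge3$ because the field is radial. The
average of a quadratic field over all rotations therefore vanishes. A linear
functional that is nonnegative on $W$ thus has mean zero on each rotation orbit
in $W$, and so vanishes on $W$. This proves the claim, since $W$ is a closed
convex cone.

For $F\in\mathcal S_0$ write $F(u)=L\,(u+Q_F(u))+O(|u|^3)$, with $L=DF(0)$ and
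$Q_F$ quadratic. Then
\begin{equation}\label{cocycle}
Q_{F'F}=Q_F+L^*Q_{F'}\qquad(F'\in\mathcal S_0).
\end{equation}
If $L=I$, then $\delta^{-1}F(\delta u)=u+\delta Q_F(u)+O(\delta^2)$ is an Euler
step. Its $\lfloor t/\delta\rfloor$th iterate converges to the flow of $Q_F$,
so $Q_F\in W$.

The same conclusion holds for arbitrary $L$. Choose $F'$ with $DF'(0)=L^{-1}$.
The three maps $2\Theta$, $F'F$ and $2F'\Theta F$ lie in $\mathcal S_0$ and
have derivative $I$ at the origin. By \eqref{cocycle}, $W$ contains
\[
Q_\Theta,\qquad Q_F+L^*Q_{F'},\qquad
Q_F+L^*Q_\Theta+\tfrac12L^*Q_{F'} .
\]
Since $W$ is an invariant linear space, it contains $Q_F$.

Apply this to the time-$t$ flow of $X_1^1$, divide by $t$, and let $t\to0$. In
the coordinates $u$, this field is
\[
\dot u_1=0,\qquad
\dot u_l=-\frac{u_1(1-u_l)}{1-u_1}=-u_1+u_1(u_l-u_1)+O(|u|^3)\quad(l\ge2).
\]
Its quadratic part lies in $W$. Taking $u_l-u_1$ as new coordinates for
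$l\ge2$, we find $Z=u_1\sum_{l\ge2}u_l\partial_l\in\mathfrak g$. For $l\ge2$,
\[
[u_1\partial_l,Z]=u_1^2\partial_l,\qquad
[u_l\partial_1,u_1^2\partial_l]=2u_1u_l\partial_l-u_1^2\partial_1 .
\]
Summing the second bracket over $l$ and subtracting $2Z$ gives
$u_1^2\partial_1\in\mathfrak g$. Hence also $u_1u_2\partial_2\in\mathfrak g$.
Repeated brackets with $u_1^2\partial_1$ produce $u_1^k\partial_2$ and
$u_1^ku_2\partial_2$ for all $k\ge1$. Finally,
\[
[u_2\partial_1,u_1^k\partial_2]=k\,u_1^{k-1}u_2\partial_2-u_1^k\partial_1
\]
shows that $u_1^k\partial_1\in\mathfrak g$. Its images under $GL^+$ are the
fields $\ell(u)^kb$, with $\ell$ a linear form and $\ell(b)=1$. They span all
homogeneous fields of degree $k$.
\end{proof}

\begin{lemma}\label{l:dense}
In the coordinates $x$, every orientation-preserving smooth embedding
$\phi:B\to\RR^d$ of a closed ball is a uniform limit of elements of
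$\mathcal S$.
\end{lemma}

\begin{proof}
We shrink the ball, rearrange it on a small scale, and dilate it again.

In the coordinates $u$, the analytic map $\Theta$ satisfies
$|\Theta(u)|\le\frac23|u|$ and $|2\Theta(u)-u|\le C|u|^2$ on a small complex
ball. There $|2^{k+1}\Theta^{k+1}-2^k\Theta^k|=O((8/9)^k)$. As in Koenigs'
linearization theorem, $2^k\Theta^k$ converges to an analytic map $\Psi$ with
$D\Psi(0)=I$. It is an orientation-preserving embedding on some real ball
around $0$. By Lemma~\ref{l:collapse}, there is $F_0\in\mathcal S$, written in
the coordinates $x$, such that $UF_0(B)$ lies in the interior of this ball.

Both $\chi_0=\Psi UF_0$ and $\chi_1=U\phi$ are orientation-preserving
embeddings of $B$. Rescaling about the center of $B$ deforms each of them into
an affine map, and $GL^+$ is connected. They are therefore joined by a smooth
path of embeddings. Its velocity extends to a smooth, compactly supported,
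time-dependent vector field. Approximate this field by polynomial fields that
are piecewise constant in time. We obtain a finite composition $\psi$ of
polynomial flows such that $\psi\chi_0$ is as close to $\chi_1$ as we wish.

By Lemma~\ref{l:micro}, $\psi$ is microscopic on a compact neighborhood of
$\chi_0(B)$. Let $F_\delta$ be the corresponding maps. For $\delta=2^{-k}$,
\[
\delta^{-1}F_\delta\,\Theta^k\,UF_0\ \to\ \psi\chi_0
\qquad\text{uniformly on }B .
\]
The values are close to $\chi_1(B)\subset(-\infty,1)^d$, so the final dilation
by $\delta^{-1}$ is allowed. Applying $U^{-1}$ gives an element of
$\mathcal S$ that is close to $\phi$.
\end{proof}

\subsection{Opening and closing}

Setting $w=b/s$ for a short time $s$ moves every state $z$ to $z+b+O(s)$. We
call this a \emph{kick} by $b$. The estimate is uniform in $M$, provided that
the segments from $z$ to $z+b$ lie in a compact set on which $R>0$.

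\begin{proof}[Proof of Theorem~\ref{t:control}]
By Lemma~\ref{l:dense}, choose $F\in\mathcal S$ within $\delta/2$ of $\phi$ on
$B$. It is defined on a compact neighborhood $K$ of $B$. The campaign is the
policy of Lemma~\ref{l:average}, with $\eta$ sufficiently small.

The opening starts with a kick by $\Lambda(\one+e_N)$, where $\Lambda$ is
large. This raises all rewards. Then $w=(2\Lambda/\tau)\one-\kappa e_N$ is held
for a time $T_0$. Put $\zeta=z-\Lambda(\one+e_N)$. While the $\zeta^\alpha$
remain bounded,
\[
p=e_N+O(e^{-\Lambda}),\qquad \tau R=2\Lambda+\zeta_N+O(e^{-\Lambda}),\qquad
c=\kappa+O(1/\Lambda).
\]
Equation \eqref{z} becomes $\tau\dot\zeta=-\zeta_N\one+O(1/\Lambda)$. The
solution of the limiting equation is bounded and tends to $(y(0),0)$. Choosing
first $T_0$ and then $\Lambda$ large, and the kicks short, we obtain
$|\zeta-(y(0),0)|<\eta/2$ for all agents.

A kick by $z_\eta-\Lambda(\one+e_N)$ now produces a state as required in
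Lemma~\ref{l:average}(i). During this kick
$\tau R\ge z_N\ge\tau R_*-O(\eta)>\tau r_-$.

After the campaign, the closing is a kick by $(-(2\log\eta)\one,\,0)$. It
leaves $z_N$ essentially unchanged, so the same lower bound holds. The final
states are
\begin{equation}\label{final}
z^\alpha(T)=\big(F(y^\alpha(0)),\,0\big)+\tau R_*\one+o(1)
\end{equation}
as $\eta\to0$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:classes}]
(a) Fix the periodic policy of Theorem~\ref{t:equality}, without an additional
episode and with a small parameter $\eta_1$. Its reference reward stays in the
interior of the corridor. All societies that start close enough to $z_{\eta_1}$
therefore remain in the corridor and approach equality exponentially.

First run the opening and the campaign, with $\eta<\eta_1$ small, for a map $F$
that is close to zero on $B$. Then kick by $z_{\eta_1}-z_\eta$. Rewards stay
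close to $R_*$ during this kick, and all agents arrive as close to $z_{\eta_1}$
as we wish. Now switch to the periodic policy.

(b) Take $r_+=\infty$ and $r_-<\eps/(2\kappa\tau)$, so that $\eps>\eps_c$.
Label the unused option as $N$, and let $(p^{*\alpha},R^{*\alpha})$ be the
targets. After a small perturbation, the $p^{*\alpha}$ are pairwise distinct
and their first $d$ entries are positive. For large $\Lambda'$ the states
\[
z_j^{*\alpha}=\log p_j^{*\alpha}+\tau R^{*\alpha}\quad(j\le d),\qquad
z_N^{*\alpha}=-\Lambda'
\]
have strategies and rewards close to the targets, and pairwise distinct
log-odds.

Since $d\ge2$, some orientation-preserving diffeomorphism $\phi$ of $\RR^d$
carries the points $y^\alpha(0)$ to these log-odds. By \eqref{final},
Theorem~\ref{t:control} brings agent $\alpha$ arbitrarily close to
$z^{*\alpha}+(\Lambda'+\tau R_*)\one$. A last kick by
$-(\Lambda'+\tau R_*)\one$ lowers the rewards to approximately their positive
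target values.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Envy allows a common signal to act differently on different agents. When an
option is promoted, the agents who use it most gain relative to the others, and
the envy term reinforces what they mainly do. When the promotion is withdrawn
they lose. The strength of the response depends on $\lambda=\eps/R$, so the two
effects do not cancel if they occur at different levels of reward.

This mechanism does not come from the delay $\tau$. By \eqref{mstar}, the
reward response $\rho_*=(m_*+h)/\tau$ solves
$\tau\dot\rho_*=-(1-\lambda)\rho_*+\dot h-\kappa h$. For a fixed cycle with
$\lambda<1$, the gain therefore satisfies
\[
\kappa a\ \to\ \oint\frac{dh}{1-\lambda}
-\kappa\Big\langle\frac{h}{1-\lambda}\Big\rangle\qquad(\tau\to0).
\]
The first term is an area enclosed by the policy cycle, and the second is the
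work of competition. The delay limits the first term, and $\eps_c\to0$ as
$\tau\to0$ for every corridor of positive width. The logarithmic form of envy
is not essential either. The proofs of Theorems~\ref{t:equality} and
\ref{t:control} use only that the comparison function is smooth, with value $0$
and slope $1$ at $R=\bar R$.

The policies constructed here establish what is possible, and they are not
cheap. They compensate the crowding on one option, at a cost of about
$\kappa M$ per agent and unit time. They use the values of the model
parameters, and we give no bound on their duration in terms of the accuracy.
We have not treated budget constraints, corridors with $r_+\le\eps$, or the
discrete-time iteration. For $\kappa\tau>1$ we have shown that $\eps>\eps_c$ is
sufficient, but not that it is necessary.

Within these limits, the insensitivity of stationary class rewards to the
utility function does not imply resistance to control. Differences between
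agents cannot be reduced when envy is absent. When envy exceeds $\eps_c$, a
class-blind policy can remove them, and with three or more options it can also
rearrange them.

\begin{thebibliography}{99}
\bibitem{gros20} C.~Gros, Self induced class stratification in competitive
societies of agents: Nash stability in the presence of envy,
\emph{R. Soc. Open Sci.} \textbf{7} (2020), 200411; arXiv:2005.11966.
\bibitem{gros21} C.~Gros, Collective strategy condensation: When envy splits
societies, arXiv:2101.10824 (2021).
\bibitem{gros22} C.~Gros, Collective strategy condensation towards
class-separated societies, arXiv:2206.03421 (2022).
\bibitem{sandholm} W.~H. Sandholm, Evolutionary implementation and congestion
pricing, \emph{Rev. Econ. Stud.} \textbf{69} (2002).
\bibitem{morimoto} T.~Morimoto, T.~Kanazawa and T.~Ushio, Subsidy-based control
of heterogeneous multiagent systems modeled by replicator dynamics,
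\emph{IEEE Trans. Automat. Control} \textbf{61} (2016).
\bibitem{zhang} B.~H. Zhang, G.~Farina, I.~Anagnostides et al., Steering
no-regret learners to a desired equilibrium, arXiv:2306.05221 (2023).
\bibitem{canyakmaz} I.~Canyakmaz, I.~Sakos, W.~Lin, A.~Varvitsiotis and
G.~Piliouras, Learning and steering game dynamics towards desirable outcomes,
arXiv:2404.01066 (2024).
\bibitem{du} H.~Zhang, S.~Du and R.~Dong, A controllability perspective on
steering follow-the-regularized-leader learners in games, arXiv:2603.27081
(2026).
\bibitem{hofbauer} J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and
Population Dynamics}, Cambridge University Press, 1998.
\bibitem{kleinberg} R.~Kleinberg, G.~Piliouras and \'E.~Tardos, Multiplicative
updates outperform generic no-regret learning in congestion games,
\emph{Proc. STOC} (2009).
\bibitem{agrachev} A.~Agrachev and A.~Sarychev, Control on the manifolds of
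mappings with a view to the deep learning, arXiv:2008.12702 (2020).
\bibitem{cuchiero} C.~Cuchiero, M.~Larsson and J.~Teichmann, Deep neural
networks, generic universal interpolation, and controlled ODEs,
\emph{SIAM J. Math. Data Sci.} \textbf{2} (2020).
\bibitem{cheng} J.~Cheng, Q.~Li, T.~Lin and Z.~Shen, Interpolation,
approximation and controllability of deep neural networks, arXiv:2309.06015
(2023).
\bibitem{meerkov} S.~M. Meerkov, Principle of vibrational control: theory and
applications, \emph{IEEE Trans. Automat. Control} \textbf{25} (1980).
\bibitem{hirsch} M.~W. Hirsch, Systems of differential equations which are
competitive or cooperative: III. Competing species, \emph{Nonlinearity}
\textbf{1} (1988).
\bibitem{jurdjevic} V.~Jurdjevic and I.~Kupka, Control systems on semi-simple
Lie groups and their homogeneous spaces, \emph{Ann. Inst. Fourier}
\textbf{31} (1981).
\end{thebibliography}

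\end{document}
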